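# Growing a Markov Memory: Frozen Embeddings Match Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedding tuning adds a token to a language model without altering anything the model has stored. Pethkar et al. (2026) bound its sample complexity under three assumptions: a perfect embedding exists, nothing transitions into a new token, and new tokens are equally frequent. We remove all three for the softmax bigram model, and ask what is lost when every embedding is set once and frozen forever.

Almost nothing is lost if tokens are added as they first appear in a random stream. For every Markov chain with known token frequencies, $\tilde O(\gamma^2/\varepsilon^2)$ samples per token and width $\tilde O(\gamma^2/\varepsilon)$ suffice to come within $\varepsilon$ of the best jointly trained model with squared embedding norms at most $\gamma$. Up to logarithms, both amounts are necessary even for retraining from scratch. If logits are observed directly, every logit matrix can be stored exactly, with mean squared embedding norm at most 71 times its factorization norm. The order of arrival is essential: adding the most frequent tokens first can cost a polynomial factor in the vocabulary size.

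## 1 Introduction

Pethkar, Xiong, Shang and Li (2026) treat the memory of a language model as a Markov transition matrix, so that learning a word means adding a state. They train only the new word's embedding, which leaves old behavior intact. If the word is an $s$-sparse combination of dictionary embeddings, they show that $\tilde O(s)$ samples suffice.

Their theorem assumes that the frozen model can express the new word. It also excludes transitions into and among new words, and takes new words to be equally frequent. They leave these transitions, unequal frequencies and limited capacity to future work.

These cases contain the main difficulty of freezing. Once an old word can be followed by a new one, its embedding must support a prediction for which it was never trained. If expansion continues, the new embedding must do the same for later words, while carrying its own estimation error. This raises the question:

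> *Can a model that never revises an embedding keep up with one that is retrained from scratch?*

We answer it for first-order chains with a softmax head. Our contributions are:

- **Near-optimal learning without forgetting (§3.1).** For an arbitrary chain, a frozen learner approaches the best jointly trained model of a given norm. Its samples per token and its width depend only polylogarithmically on the rarest token's frequency.
- **Exact storage at constant cost (§3.2).** Any logit matrix can be reproduced exactly, one token at a time, with no logarithmic loss in norm.
- **Lower bounds (§3.3).** Retraining needs the same samples and width up to logarithms. Both positive results fail for a fixed order of arrival.

Section 2 defines the model and Section 3 states the results. Sections 4 and 5 cover earlier work and limitations. All proofs are in Appendix A.

## 2 Problem Setup and Preliminaries

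**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural, $c$ and $C$ are positive absolute constants, and $\tilde O$ hides powers of the logarithm $\Lambda$ defined in Theorem 1.

### 2.1 Softmax Memory of a Markov Chain

The language is a Markov matrix $P$ on a set $\Omega$ of $n$ tokens, with a stationary distribution $\mu$ whose smallest entry is $\mu_{\min}>0$. The bigram law $J(u,v)=\mu_uP(u,v)$ has both marginals equal to $\mu$.

Each token $u$ has an input embedding $x_u$ and an output embedding $y_u$ in $\mathbb R^D$. We call $D$ the *width*. On a vocabulary $V\subseteq\Omega$, the logits $M(u,v)=\langle x_u,y_v\rangle$ define
$$P^M_V(u,v)=\frac{\mu_ve^{M(u,v)}}{\sum_{w\in V}\mu_we^{M(u,w)}}.$$
The risk on $V$ is the excess cross-entropy on transitions inside $V$:
$$R_V(M)=\sum_{u\in V}\mu_uP(u,V)\,D_{\rm KL}\big(P(u,\cdot\mid V)\,\|\,P_V^M(u,\cdot)\big).$$
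We abbreviate $R=R_\Omega$.

### 2.2 Zero-forgetting Expansion

**Definition 1 (Frozen Learner).** A frozen learner starts with an empty vocabulary. It chooses $x_u$ and $y_u$ when token $u$ arrives and never changes them. Its logit matrix is denoted by $\hat M$.

For such a learner, the next-token law of an old token, conditioned on staying in the old vocabulary, never changes. Deleting the later tokens restores the old model exactly.

### 2.3 The Retraining Benchmark

The factorization norm, or max norm, of a matrix is
$$\gamma_2(M)=\min\Big\{\max_u\|f_u\|\cdot\max_v\|g_v\|\;:\;M(u,v)=\langle f_u,g_v\rangle\ \text{for all }u,v\Big\}.$$
We compare with
$$\mathrm{OPT}(\gamma)=\min_{\gamma_2(M)\le\gamma}R(M).$$
This is the risk of training all embeddings jointly, with unlimited data and width, subject to squared norms at most $\gamma$.

The benchmark covers two standard cases.

- A width-$d$ model with logits in $[-\beta,\beta]$ has $\gamma_2\le\beta\sqrt d$ (Linial et al., 2007).
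- If each row of $P$ has at most $b$ nonzero entries, then $\mathrm{OPT}(\gamma)\le\varepsilon$ for $\gamma=\sqrt b\log(1/(\varepsilon\mu_{\min}))$. To see this, take $M(u,v)=\max\{0,\log(P(u,v)/(\varepsilon\mu_v))\}$.

## 3 Main Results

Both positive results use the following order of arrival.

**Assumption 1 (First-appearance Order).** The learner observes a stream $a_1,a_2,\dots$ drawn i.i.d. from $\mu$. A token arrives when it is first drawn.

For uniform $\mu$, this is a uniformly random order. In general, frequent tokens tend to arrive early, with some rare ones among them.

### 3.1 Learning from Samples

**Definition 2 (Training Data).** The learner knows $\mu$. When $u$ arrives, it receives $k$ successors drawn from $J(u,\cdot)/\mu_u$ and $k$ predecessors drawn from $J(\cdot,u)/\mu_u$. All samples are independent of each other and of the stream. They may name tokens that have not yet arrived. Repeated draws of $u$ bring no further samples.

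**Theorem 1.** *Let $\gamma\ge1$, $\varepsilon\in(0,1]$ and $\Lambda=\log(2/(\varepsilon\mu_{\min}))$. Under Assumption 1 and Definition 2, suppose that*
$$k\ge C\gamma^2\Lambda^2/\varepsilon^2 .$$
*There is a frozen learner of width $D\le C\gamma^2\Lambda^5/\varepsilon$ such that, for every chain with stationary distribution $\mu$,*
$$\mathbb E\,\max_{V\subseteq\Omega}R_V(\hat M)=\mathbb E\,R(\hat M)\le\mathrm{OPT}(\gamma)+\varepsilon .$$
*The learner uses only Gaussian projections and convex programs of polynomial size.*

The proof is in Appendix A.2. The risk includes all old-to-new and new-to-new transitions, and the bound covers every intermediate vocabulary. We assume no realizability, mixing or lower bound on transition probabilities.

The idea is to divide the work on each transition. The earlier token supplies a feature vector, its *key*. The later token fits a *query* against the keys, using its own samples. Keys must therefore be good for tokens that have not been seen, and the tokens seen so far serve as training tasks for them.

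The obstacle is that keys for $s$ tokens must be learned from only about $s$ tasks. Lemma 3 shows that this is enough. A task that the current keys serve poorly forces a large change in a log-determinant potential, and the total change is limited.

### 3.2 Exact Storage

We next remove sampling noise to isolate the representational cost of freezing. The width may now grow, with old vectors padded by zeros.

**Theorem 2.** *Let $M$ be any matrix with $\gamma_2(M)\le\gamma$. Under Assumption 1, suppose the learner knows $\gamma$, does not know $\mu$, and sees $M(u,v)$ only after both $u$ and $v$ have arrived. There is a randomized frozen learner such that $\langle x_u,y_v\rangle=M(u,v)$ for all $u,v$, and*
$$\mathbb E\sum_u\mu_u\|x_u\|^2\le71\gamma,\qquad\mathbb E\sum_v\mu_v\|y_v\|^2\le71\gamma .$$

The proof is in Appendix A.3. The learner is a token-to-dictionary mapping with a correction. It approximates a new token's logits by ridge regression on earlier tokens, and stores the residuals in coordinates private to each token. Although the regression is refined indefinitely, the costs of all refinements form a convergent series.

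### 3.3 Lower Bounds

The rates in Theorem 1 cannot be improved by more than logarithmic factors, even if forgetting is allowed.

**Theorem 3.** *Let $\gamma\ge1$ and $0<\varepsilon\le2^{-10}$. For infinitely many $n$, there is a family of chains with uniform $\mu$ and $\mathrm{OPT}(\gamma)=0$ with the following properties.*

*(a) If $k\le c\gamma^2/\varepsilon^2$, every estimator of $P$ that sees all samples at once has expected risk at least $2\varepsilon$ on some member.*

*(b) On some member, every model of width $D\le c\gamma^2/\varepsilon$ has risk at least $2\varepsilon$.*

Assumption 1 cannot be replaced by adding tokens in order of frequency.

**Theorem 4.** *Suppose tokens arrive in a fixed, known order of nonincreasing frequency.*

*(a) For all $D,k\ge1$, there is a distribution $\mu$ on $n=O(D^2k^2)$ tokens, with $\mu_{\min}\ge1/(2n)$, such that every frozen learner of width $D$ has expected risk at least $2^{-11}$ on some chain with $\mathrm{OPT}(1)=0$.*

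*(b) Let $n$ be even and $\mu$ uniform. For every exact frozen learner with the observations of Theorem 2, some $M$ with $\gamma_2(M)=1$ makes one of the two expected mean squared norms at least $\sqrt{n/8}$.*

Both theorems are proved in Appendix A.4. For small constant risk, frequency order can thus require $Dk=\Omega(\sqrt n)$ on chains where first-appearance order needs only $\mathrm{polylog}(n)$. The rare tokens that happen to arrive early reveal which features of the frequent tokens will be needed later.

## 4 Related Work

**Vocabulary Expansion.** The closest work is Pethkar et al. (2026), from which we take the Markov formulation and the question. Their theorem allows any Lipschitz frozen network but assumes realizability. Ours fixes a softmax head and allows any chain, so neither formally contains the other. Empirically, Artetxe et al. (2020) transfer models to new languages by learning embeddings. Smith et al. (2026) find that their embedding-only stage must be followed by full training.

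**Online Matrix Factorization.** Nikolov, Tang and Ullman (2026) factor a matrix online within polylogarithmic factors of $\gamma_2$. They allow arbitrary order and control maximum norms. In their model, one side of the matrix is present from the start, and its vectors keep acquiring nonzero coordinates. Here both sides arrive online and are frozen. Theorem 4(b) shows that this changes the answer for arbitrary order.

The regression in Theorem 2 is a regularized skeleton approximation (see Chiu and Demanet, 2013). Its updates are elimination steps for a quasidefinite matrix (Vanderbei, 1995).

**Matrix Prediction and Learning to Learn.** Max-norm learning is well understood when the predictor can be refitted, both offline (Srebro and Shraibman, 2005) and online (Hazan et al., 2012; Christiano, 2014). We borrow the log-determinant regularizer from Christiano.

Representing shared features by a positive semidefinite matrix follows Argyriou et al. (2008), and learning that matrix from a stream of tasks follows Denevi et al. (2018). The bound of Denevi et al. contains the trace of the matrix divided by the square root of the number of tasks. That term does not vanish here, where both quantities scale with the number of tokens.

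## 5 Discussion

For a softmax Markov model, zero forgetting costs only logarithmic factors in minimax sample size and width, provided tokens are added in first-appearance order. Exact storage costs a constant factor in the sense of Theorem 2.

**Limitations and future directions.** Our results concern first-order chains and bilinear logits, and do not cover deep networks. The arrival stream is i.i.d. rather than a trajectory of the chain. The learner builds the whole table itself, so the theorems do not say that an arbitrary pretrained table can be extended, or that plain gradient descent suffices. Theorem 2 controls mean norms, and Appendix A.4 shows that maximum norms cannot be controlled in the same way. We do not know the optimal logarithmic factors in Theorem 1.

# Appendix A: Proofs in Section 3

## A.1 Supporting Lemmas

The first lemma is the multinomial-Poisson transformation (Baker, 1994). Put
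$$d(p,q)=p\log(p/q)-p+q\ge0,\qquad\delta_M(u,v)=d\big(J(u,v),\,\mu_u\mu_ve^{M(u,v)}\big).$$

**Lemma 1.** *For all $V$ and $M$, we have $R_V(M)\le R(M)\le\sum_{u,v}\delta_M(u,v)$. Moreover, some $M^\star$ with $\gamma_2(M^\star)\le2\gamma$ satisfies $\sum_{u,v}\delta_{M^\star}(u,v)=\mathrm{OPT}(\gamma)$.*

*Proof.* Let $Z_u=\sum_{v\in V}\mu_ve^{M(u,v)}$. For any vector $b$ of row offsets, expanding the logarithm gives
$$\sum_{u,v\in V}\delta_{M+b\mathbf 1^\top}(u,v)=R_V(M)+\sum_{u\in V}\mu_u\,d\big(P(u,V),Z_ue^{b_u}\big).$$
Thus $R_V(M)$ is the infimum of the left side over $b$. Its terms are nonnegative, which gives both inequalities.

For $V=\Omega$, the infimum is attained at $b_u=-\log Z_u$, and $|b_u|\le\max|M|\le\gamma_2(M)$. Apply this to a matrix attaining $\mathrm{OPT}(\gamma)$ and use the triangle inequality for $\gamma_2$. ∎

The second lemma is a Johnson–Lindenstrauss estimate.

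**Lemma 2.** *Let $\Pi$ have $D$ rows and independent $N(0,1/D)$ entries. If $\|z\|\|w\|\le D/4$, then $\mathbb E\langle\Pi z,\Pi w\rangle=\langle z,w\rangle$ and*
$$\mathbb E\,e^{\langle\Pi z,\Pi w\rangle}\le\exp\big(\langle z,w\rangle+2\|z\|^2\|w\|^2/D\big).$$

*Proof.* Let $\alpha_\pm=(\|z\|\|w\|\pm\langle z,w\rangle)/D\in[0,1/2]$. Each row contributes an independent term distributed as $(\alpha_+\xi^2-\alpha_-\xi'^2)/2$, for independent standard normals $\xi,\xi'$. This gives the mean. The logarithm of the exponential moment is
$$-\tfrac D2\big[\log(1-\alpha_+)+\log(1+\alpha_-)\big]\le\tfrac D2\big[\alpha_+-\alpha_-+\alpha_+^2+\alpha_-^2\big],$$
which is at most the claimed exponent. ∎

**Lemma 3 (Learning the Keys).** *Let $\ell_1,\dots,\ell_N:\mathbb R^s\to\mathbb R$ be convex, let $\lambda,\Gamma>0$, and put $\eta=\lambda/(2\Gamma^2)$. There are matrices $G_t\succ0$ with diagonal entries at most 2, each depending only on $\ell_1,\dots,\ell_t$, such that*
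$$\sum_{t=1}^N\min_w\big[\ell_t(G_{t-1}^{1/2}w)+\eta\|w\|^2\big]\le\sum_{t=1}^N\ell_t(Fg_t)+\lambda(N+s)$$
*for every matrix $F$ with row norms at most 1 and all vectors with $\|g_t\|\le\Gamma$.*

*Proof.* Define
$$\phi_t(G)=\min_{\|w\|\le\Gamma}\ell_t(G^{1/2}w)=\min\{\ell_t(m):mm^\top\preceq\Gamma^2G\}.$$
The first expression shows that $\phi_t$ is continuous on positive semidefinite matrices. The second shows that it is convex, since the constraint is jointly convex in $(m,G)$.

Let $G_t$ be the unique minimizer of
$$\Psi_t(G)=-\lambda\log\det G+\sum_{i\le t}\phi_i(G)$$
over $G\succ0$ with diagonal entries at most 2. Hadamard's inequality gives $G_0=2I$.

Let $\kappa_1\ge\dots\ge\kappa_s>0$ be the eigenvalues of $G_{t-1}^{-1}G_t$. By first-order optimality of $G_{t-1}$ and convexity of the $\phi_i$, the increase of $\Psi_{t-1}$ is at least the Bregman divergence of its first term:
$$\Psi_{t-1}(G_t)-\Psi_{t-1}(G_{t-1})\ge\lambda\sum_i(\kappa_i-1-\log\kappa_i)\ge\lambda(\kappa_1/2-1).$$
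Let $m$ attain $\phi_t(G_t)$. Since $G_{t-1}^{-1}\preceq\kappa_1G_t^{-1}$, the vector $w=G_{t-1}^{-1/2}m$ satisfies $\eta\|w\|^2\le\eta\kappa_1\Gamma^2=\lambda\kappa_1/2$. Hence
$$\Psi_t(G_t)-\Psi_{t-1}(G_{t-1})\ge\min_w\big[\ell_t(G_{t-1}^{1/2}w)+\eta\|w\|^2\big]-\lambda.\tag{1}$$

The matrix $G^\star=I+FF^\top$ is feasible, has $\log\det G^\star\ge0$, and satisfies $\phi_t(G^\star)\le\ell_t(Fg_t)$. Therefore
$$\Psi_N(G_N)-\Psi_0(G_0)\le\sum_t\ell_t(Fg_t)+\lambda s\log2.$$
Summing (1) proves the lemma. ∎

## A.2 Proof of Theorem 1

Let $\rho=1+\log(1/\mu_{\min})$, and let $K$ be the least integer with $2^K\ge1+3\rho/(\varepsilon\mu_{\min})$. Both are $O(\Lambda)$. Set
$$\Gamma=2\gamma,\qquad\lambda=\frac{\varepsilon}{18K^2},\qquad\eta=\frac{\lambda}{2\Gamma^2},\qquad D_0=\Big\lceil\frac{32\rho}{\eta}\Big\rceil .$$
We prove the result for $k\ge3/(\eta\varepsilon)$ and $D=2K^2D_0$.

**Step 1: Partition the transitions into blocks.**

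Epoch $i\ge0$ consists of draws $2^i,\dots,2^{i+1}-1$. Let $e(u)$ be the epoch in which $u$ arrives. The frequency levels
$$H_l=\{u:2^{-l-1}<\mu_u\le2^{-l}\},\qquad0\le l<K,$$
partition $\Omega$, and $|H_l|\le2^{l+1}$.

For each $i<K$ and each nonempty $H_l$, define two random blocks of pairs:
$$\{(u,v):u\in H_l,\ e(u)=i\le e(v)\},\qquad\{(u,v):v\in H_l,\ e(v)=i<e(u)\}.$$
The blocks are disjoint. They cover every pair except those with $e(u),e(v)\ge K$. Each block receives its own $D_0$ coordinates.

We treat a block $\mathcal B$ of the first kind. For the second kind, exchange inputs with outputs and predecessors with successors, and assign queries only to tokens arriving strictly after epoch $i$. The analysis is identical.

**Step 2: Define the learner on one block.**

Write $H=H_l$, $s=|H|$, $N=2^i$ and $\omega=\min\{1,2^{i-l}\}$. For $t\le N$ and $u\in H$, define
$$\pi_t(u,v)=\omega^{-1}\,\mathbb P\big((u,v)\in\mathcal B\mid a_1,\dots,a_{t-1}\big).$$
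The learner can compute these weights from $\mu$. The conditioning involves only draws before epoch $i$, which gives two facts:

- $\pi_t(u,v)\in[0,1]$, because $u$ is drawn in epoch $i$ with probability at most $\omega$.
- $\pi_t(u,v)=0$ if $v$ is among the first $t-1$ draws.

Let $p^v_u=J(u,v)/\mu_v$, and let $\hat p^v$ be the empirical law of the predecessors of $v$. We regard all samples as drawn in advance and revealed on arrival. For $m\in\mathbb R^H$, put
$$L_{t,v}(m)=\sum_{u\in H}\pi_t(u,v)\big(\mu_ue^{m_u}-p^v_um_u\big).$$
Define $\hat L_{t,v}$ in the same way with $\hat p^v$ in place of $p^v$. Apply Lemma 3 to the losses $\ell_t=\hat L_{t,a_t}$. A repeated draw gives the zero loss.

Independently of the data, choose $\tau$ uniformly from $[N]$ and a $D_0\times s$ Gaussian matrix $\Pi$ as in Lemma 2. Put $G=G_{\tau-1}$. Both $G$ and $\pi_\tau$ are available before epoch $i$ begins. Fill the block's coordinates as follows.

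- If $u\in H$ arrives in epoch $i$, then $x_u$ receives the key $\Pi z_u$, where $z_u$ is column $u$ of $G^{1/2}$.
- If $v$ arrives in epoch $i$ or later, then $y_v$ receives the query $\Pi w_v$, where
$$w_v=\arg\min_w\big[\hat L_{\tau,v}(G^{1/2}w)+\eta\|w\|^2\big].$$
- All other embeddings are zero in these coordinates.

This is a frozen learner, and these coordinates affect only the logits of pairs in $\mathcal B$.

**Step 3: Control projection and sampling errors.**

Condition on $\tau$ and on everything revealed by the first $\tau-1$ draws. Fix a token $v$ not among these draws, so that its samples are fresh. Abbreviate $L=L_{\tau,v}$, $\hat L=\hat L_{\tau,v}$, $\pi_u=\pi_\tau(u,v)$ and $w=w_v$. Set
$$m_u=\langle z_u,w\rangle,\qquad\tilde m^v_u=\langle\Pi z_u,\Pi w\rangle,\qquad Z=\sum_u\pi_u\mu_ue^{m_u}.$$

Comparison with $w=0$ gives $\hat L(m)+\eta\|w\|^2\le1$. For $p\in[0,1]$, minimizing over $m_u$ gives
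$$\tfrac12\mu_ue^{m_u}-pm_u\ge p-p\log(2p/\mu_u)\ge-p\log(1/\mu_{\min}).$$
Apply this with $p=\hat p^v_u$ and sum with weights $\pi_u$. The result is
$$Z/2+\eta\|w\|^2\le\rho .$$
In particular, $\|w\|^2\le D_0/32$. Also $\|z_u\|^2\le2$, so Lemma 2 applies. Using $e^x\le1+2x$ on $[0,1]$, we obtain
$$\mathbb E_\Pi L(\tilde m^v)\le L(m)+\frac{8Z\|w\|^2}{D_0}\le L(m)+\frac\eta2\|w\|^2 .$$

Now let $\zeta=\sum_u\pi_u(\hat p^v_u-p^v_u)z_u$. Then
$$L(m)-\hat L(m)=\langle\zeta,w\rangle\le\frac\eta2\|w\|^2+\frac{\|\zeta\|^2}{2\eta}.$$
Since $\zeta$ is a centered average of $k$ independent vectors, $\mathbb E\|\zeta\|^2\le\frac2k\sum_u\pi_up^v_u$. Combining these bounds gives
$$\mathbb E\,L(\tilde m^v)\le\mathbb E\min_w\big[\hat L(G^{1/2}w)+\eta\|w\|^2\big]+\frac1{\eta k}\sum_u\pi_up_u^v.\tag{2}$$
For a token drawn before time $\tau$, all terms of (2) vanish.

**Step 4: Compare with retraining.**

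Take $M^\star$ from Lemma 1, and let $m^\star_v=(M^\star(u,v))_{u\in H}$. Then $m_v^\star=Fg_v$, where $F$ has row norms at most 1 and $\|g_v\|\le\Gamma$.

Under the conditioning of Step 3, membership in $\mathcal B$ depends only on the remaining draws. These are independent of the samples and of $\Pi$. Therefore
$$\mathbb E\sum_{(u,v)\in\mathcal B}(\delta_{\hat M}-\delta_{M^\star})(u,v)=\omega\,\mathbb E\sum_v\mu_v\big[L_{\tau,v}(\tilde m^v)-L_{\tau,v}(m_v^\star)\big].\tag{3}$$

Given the past, $a_t$ has law $\mu$, and its samples are fresh whenever $\ell_t\ne0$. It follows that
$$\mathbb E\sum_v\mu_v\min_w\big[\hat L_{\tau,v}(G^{1/2}w)+\eta\|w\|^2\big]=\frac1N\sum_{t=1}^N\mathbb E\min_w\big[\ell_t(G_{t-1}^{1/2}w)+\eta\|w\|^2\big]$$
and
$$\mathbb E\sum_v\mu_vL_{\tau,v}(m^\star_v)=\frac1N\sum_{t=1}^N\mathbb E\,\ell_t(Fg_{a_t}).$$
Lemma 3 holds for every realization of the losses. Together with (2), it bounds (3) by
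$$\omega\lambda\Big(1+\frac sN\Big)+\frac{\mathbb E\,J(\mathcal B)}{\eta k}\le3\lambda+\frac{\mathbb E\,J(\mathcal B)}{\eta k},$$
where we used $\omega s/N\le2$. There are at most $2K^2$ blocks, and they are disjoint. Their total contribution is at most $6K^2\lambda+1/(\eta k)\le2\varepsilon/3$.

A given pair is uncovered with probability at most $e^{-\mu_{\min}(2^K-1)}\le\varepsilon/(3\rho)$. Its logit is then zero, and
$$\sum_{u,v}\delta_0(u,v)\le\sum_{u,v}\big[J(u,v)\log(1/\mu_{\min})+\mu_u\mu_v\big]=\rho .$$
Since $\delta_{M^\star}\ge0$, uncovered pairs contribute at most $\varepsilon/3$. Hence $\mathbb E\sum_{u,v}\delta_{\hat M}(u,v)\le\mathrm{OPT}(\gamma)+\varepsilon$, and Lemma 1 finishes the proof. ∎

## A.3 Proof of Theorem 2

By scaling, assume $\gamma=1$. Write $M(a,b)=\langle f_a,g_b\rangle$ with all norms at most 1. These vectors appear only in the analysis.

**Step 1: Update the dictionary regression by rank-one terms.**

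Call $r_i=a_{2i-1}$ the row anchors and $c_i=a_{2i}$ the column anchors. The two sequences are independent. For the first $p$ row anchors and $q$ column anchors, put
$$N=(M(r_i,c_l))_{i\le p,\,l\le q},\qquad m_a=(M(a,c_l))_{l\le q},\qquad n_b=(M(r_i,b))_{i\le p}.$$
Define
$$A(a,a')=m_a^\top(I+N^\top N)^{-1}m_{a'},\qquad B(b,b')=n_b^\top(I+NN^\top)^{-1}n_{b'},$$
$$S(a,b)=M(a,b)-m_a^\top N^\top(I+NN^\top)^{-1}n_b .$$
Thus $S$ is the residual of ridge regression on the anchors. Write $A(a)=A(a,a)\ge0$ and $B(b)=B(b,b)\ge0$. With no anchors, $A=B=0$ and $S=M$.

Let $X=\sum_{i\le p}f_{r_i}f_{r_i}^\top$, $Y=\sum_{l\le q}g_{c_l}g_{c_l}^\top$ and $W=(I+YX)^{-1}$. The push-through identity gives
$$A(a,a')=f_a^\top WYf_{a'},\qquad B(b,b')=g_b^\top XWg_{b'},\qquad S(a,b)=f_a^\top Wg_b .$$
Add a column anchor $c$. By the Sherman–Morrison formula and the identity $I-XWY=W^\top$,
$$W'=W-\frac{Wg_cg_c^\top XW}{1+B(c)},\qquad W'Y'=WY+\frac{Wg_cg_c^\top W^\top}{1+B(c)} .$$
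Set $\varphi(a)=S(a,c)/\sqrt{1+B(c)}$ and $\psi(b)=B(c,b)/\sqrt{1+B(c)}$. Then
$$S'(a,b)=S(a,b)-\varphi(a)\psi(b),\qquad A'(a)=A(a)+\varphi(a)^2,\qquad B'(b)=B(b)-\psi(b)^2.\tag{4}$$
For a new row anchor $r$, set $\varphi(a)=A(a,r)/\sqrt{1+A(r)}$ and $\psi(b)=S(r,b)/\sqrt{1+A(r)}$. Transposing $M$ gives
$$S'(a,b)=S(a,b)-\varphi(a)\psi(b),\qquad A'(a)=A(a)-\varphi(a)^2,\qquad B'(b)=B(b)+\psi(b)^2.\tag{5}$$

**Step 2: Define the learner.**

Let $p_0=q_0=0$. For $j\ge1$, choose $p_j$ and $q_j$ independently and uniformly from $\{2^{j-1},\dots,2^j-1\}$. Denote the kernels at $(p_j,q_j)$ by $A_j,B_j,S_j$.

In this proof, epoch $j$ consists of the $2^{j+1}$ draws numbered $2^{j+1}-1,\dots,2^{j+2}-2$. All anchors of $(p_j,q_j)$ precede it. Let $j(a)$ be the epoch in which $a$ arrives.

Pass from $(p_j,q_j)$ to $(p_{j+1},q_{j+1})$ by adding the column anchors and then the row anchors, one at a time. Give each addition one coordinate. Let $\varphi^j(a)$ and $\psi^j(b)$ collect the values in (4) and (5) up to $(p_j,q_j)$, with zeros afterwards. Telescoping gives
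$$\langle\varphi^i(a),\psi^j(b)\rangle=M(a,b)-S_{\min(i,j)}(a,b).\tag{6}$$

Give each token $a$ two further coordinates, with unit vectors $\mathbf e_a$ and $\mathbf e'_a$. Put $\alpha_a=\sqrt{1+A_{j(a)}(a)}$ and $\beta_a=\sqrt{1+B_{j(a)}(a)}$. Writing $\prec$ for the order of arrival, set
$$x_a=\varphi^{j(a)}(a)+\alpha_a\mathbf e_a+\sum_{b\prec a}\frac{S_{j(b)}(a,b)}{\beta_b}\,\mathbf e'_b,$$
$$y_b=\psi^{j(b)}(b)+\beta_b\mathbf e'_b+\sum_{a\preceq b}\frac{S_{j(a)}(a,b)}{\alpha_a}\,\mathbf e_a .$$
Each vector is computable when its token arrives. Exactly one private coordinate contributes to $\langle x_a,y_b\rangle$, and it restores the residual in (6). Hence $\langle x_a,y_b\rangle=M(a,b)$.

**Step 3: Show that the regression costs are summable.**

Let $h(p,q)=\mathbb E\,A(a)$ with $(p,q)$ anchors and an independent $a\sim\mu$. By (4), $h$ is nondecreasing in $q$. Put $h_j=\mathbb E\,h(p_j,2^{j+1})$. We claim that
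$$\sum_{j\ge0}h_j\le10.\tag{7}$$

The ridge identity reads
$$A(a)=\min_w\big[\|w\|^2+\|m_a-N^\top w\|^2\big].$$
Let $Q_p=(I+\sum_{i\le p}f_{r_i}f_{r_i}^\top)^{-1}$ and choose $w_i=f_{r_i}^\top Q_pf_a$. Then $f_a-\sum_iw_if_{r_i}=Q_pf_a$. By exchangeability of the anchors,
$$h(p,q)\le p\,\xi_p+q\,\chi_p,\qquad\xi_p=\mathbb E(f_{r_p}^\top Q_pf_a)^2,\qquad\chi_p=\mathbb E(g_{c_1}^\top Q_pf_a)^2,$$
with $\xi_0=0$.

For $f=f_{r_p}$, we have $f^\top Q_{p-1}f\le1$. The Sherman–Morrison formula therefore gives
$$Q_pff^\top Q_p\preceq Q_{p-1}-Q_p,\qquad Q_{p-1}ff^\top Q_{p-1}\preceq2(Q_{p-1}-Q_p).$$
The first inequality telescopes to $\sum_p\xi_p\le1$. In $\chi_p$ we may replace $a$ by $r_{p+1}$ without changing the law, so the second telescopes to $\sum_p\chi_p\le2$.

Averaging over $p_j$ gives $h_j\le\sum_{p=2^{j-1}}^{2^j-1}(2\xi_p+4\chi_p)$ for $j\ge1$. Also $h_0\le2\chi_0$. This proves (7). By symmetry, (7) also holds for $h'_j$, the expectation of $B(b)$ with $2^{j+1}$ row anchors and $q_j$ column anchors.

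**Step 4: Bound the norms.**

For every token $a$,
$$\|x_a\|^2\le\sum_{\text{all additions}}\varphi(a)^2+\Big(1+\sum_jA_j(a)\Big)+\sum_j\ \sum_{t\in\text{epoch }j}\frac{S_j(a,a_t)^2}{1+B_j(a_t)} .$$
The right side does not refer to the arrival time of $a$. We average it over an independent $a\sim\mu$.

The first term is the total variation of $A(a)$ along the additions. Since $A(a)$ starts at zero and stays nonnegative, this is at most twice its total increase. The increase between indices $j$ and $j+1$ is at most its value at $(p_j,q_{j+1})$. The first term thus has expectation at most $2\sum_jh_j\le20$.

The second term has expectation at most $1+\sum_jh_j\le11$.

In the third term, $a_t$ is independent of the anchors of $S_j$, so it has the law of one more column anchor. By (4), each summand has expectation
$$\mathbb E\big[h(p_j,q_j+1)-h(p_j,q_j)\big].$$
For $j\ge1$, the average over $q_j$ telescopes and is at most $2^{1-j}h_j$. The same bound holds directly for $j=0$. Epoch $j$ has $2^{j+1}$ draws, so the third term has expectation at most $4\sum_jh_j\le40$.

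The total is at most 71. For $y_b$, the same argument applies with $h_j'$. The only change is that the increase of $B(b)$ between indices $j$ and $j+1$ is bounded by $B_{j+1}(b)$, whose expectation is at most $h'_{j+1}$. ∎

## A.4 Proofs of Theorems 3 and 4

Both proofs use an averaging observation. Suppose some tokens have equal frequencies and equal columns of $J$. Replacing their output embeddings by their average cannot increase $R$. Indeed, $\sum_{u,v}J(u,v)M(u,v)$ is unchanged, and no softmax denominator increases, by Jensen's inequality.

### Proof of Theorem 3

**Step 1: Construct the family.**

Let $\theta=16\sqrt\varepsilon\le1/2$ and $r=\lfloor\gamma^2/(4\theta^2)\rfloor\ge\gamma^2/(8\theta^2)$. Let $N$ be any multiple of $r$, and split $[N]$ into $r$ equal classes. Write $\kappa(l)$ for the class of $l$.

The $n=2N$ tokens are the pairs $(i,s)\in[N]\times\{\pm1\}$. For $\sigma\in\{\pm1\}^{N\times r}$, put
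$$P\big((i,s),(l,s')\big)=\frac{1+\theta ss'\sigma_{i,\kappa(l)}}{n}.$$
This matrix is doubly stochastic. It is represented by the logits $\beta ss'\sigma_{i,\kappa(l)}$, where $\beta=\operatorname{artanh}\theta\le2\theta$. Their factorization norm is at most $\beta\sqrt r\le\gamma$.

Given an estimate of $P$, set $\hat\sigma_{ij}=1$ if row $(i,+)$ puts more mass on the positive tokens of class $j$ than on its negative tokens. Otherwise set $\hat\sigma_{ij}=-1$. The true difference in mass is $\theta\sigma_{ij}/r$, so each wrong sign adds at least $\theta/r$ to that row's $\ell_1$ error. If a fraction $\nu$ of the signs is wrong, the inequalities of Pinsker and Jensen give
$$R\ge\tfrac12(\theta\nu/2)^2=32\varepsilon\nu^2.\tag{8}$$

**Step 2: Bound the number of samples.**

We use Assouad's method with $\sigma$ uniform. Flipping one entry changes two successor laws, each by KL divergence $2\theta\beta/r$. It changes $n/r$ predecessor laws, each by $4\theta\beta/n$. The divergence between the two laws of the full data is therefore at most $16k\theta^2/r$.

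If $k\le r/(32\theta^2)$, their total variation distance is at most $1/2$. Each sign is then wrong with probability at least $1/4$. By (8) and Jensen's inequality, $\mathbb ER\ge2\varepsilon$. This proves (a).

**Step 3: Bound the width.**

Average the output embeddings within each signed class. Then $\hat\sigma_{ij}$ is the sign of $\langle x_{(i,+)},w_j\rangle$ for some $w_j\in\mathbb R^D$, with zero counted as negative.

Warren (1968) shows that $h$ real polynomials of degree at most 2 in $v\le h$ variables have at most $(8eh/v)^v$ strict sign patterns. Subtracting a small constant from each polynomial handles our convention for zeros. Take $h=Nr$ and $v=D(N+r)$. For $D\le r/200$, the number of possible $\hat\sigma$ is at most
$$(8er/D)^{2DN}<e^{Nr/8}.$$
By Hoeffding's inequality, each pattern agrees with a uniform $\sigma$ on at least three quarters of the entries with probability at most $e^{-Nr/8}$. Hence some $\sigma$ has $\nu>1/4$ for every width-$D$ model. Now (8) proves (b). ∎

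### Proof of Theorem 4

**Step 1: Hide a feature from the frequent tokens.**

Let $m=64D$ and $N=(2mk)^2$. First come $2m$ frequent tokens $(i,\pm)$, each of frequency $1/(4m)$. Then come $2N$ rare tokens $(l,\pm)$, each of frequency $1/(4N)$.

Draw independent uniform signs $\sigma_i$ and $\tau_l$, and put $\sigma_{(i,\pm)}=\pm\sigma_i$ and $\tau_{(l,\pm)}=\pm\tau_l$. Set
$$J(u,v)=\mu_u\mu_v(1+\sigma_u\tau_v/2)$$
when $u$ is frequent and $v$ is rare, and $J(u,v)=\mu_u\mu_v$ otherwise. Both marginals equal $\mu$. The nonzero logits are $\frac12\log\frac34+\frac12\sigma_u\tau_v\log3$, so their factorization norm is at most $\log2<1$.

Predecessors of frequent tokens have law $\mu$. Consider the event that no rare index $l$ occurs twice among their $2mk$ successors. It has probability at least $1/2$ and is independent of the signs. On this event, each observed sign of a rare successor is masked by a different uniform $\tau_l$. Conditionally on the event, the embeddings of the frequent tokens are thus independent of $\sigma$.

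**Step 2: Show that later tokens cannot recover it.**

By Sauer's lemma, homogeneous halfspaces induce at most $(em/D)^D$ sign patterns on the $m$ vectors $x_{(i,+)}$. Since $(64e)^De^{-m/8}<1/2$, Hoeffding's inequality applies with a union bound. With overall probability at least $1/4$, every such pattern disagrees with $\sigma$ on at least $m/4$ indices.

Average the rare output embeddings within the two classes $\tau_v=\pm1$, obtaining $\bar y_+$ and $\bar y_-$. On the event just described, at least $m/4$ frequent tokens satisfy $\sigma_u\langle x_u,\bar y_+-\bar y_-\rangle\le0$.

For each such token, the model gives the class $\tau_v=\sigma_u$ no more mass than the other class. The true masses are $3/8$ and $1/8$. The row's $\ell_1$ error is therefore at least $1/4$, and its KL error is at least $1/32$. These tokens have total frequency at least $1/16$, so
$$\mathbb ER\ge\tfrac14\cdot\tfrac1{16}\cdot\tfrac1{32}=2^{-11}.$$
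Some choice of signs attains this bound, which proves (a).

**Step 3: Treat exact storage.**

Let $U$ consist of the first $n/2$ tokens. With independent uniform signs $\sigma_u$, set $M(u,v)=\sigma_u$ for $u\in U$ and $v\notin U$, and set all other entries to zero. Then $\gamma_2(M)=1$, and $(x_u)_{u\in U}$ is independent of $\sigma$.

For each $v\notin U$, exactness gives $|U|=\langle\sum_{u\in U}\sigma_ux_u,y_v\rangle$. By Cauchy–Schwarz,
$$(n/2)^2\le\Big(\sum_{u\in U}\mathbb E\|x_u\|^2\Big)\,\mathbb E\|y_v\|^2 .$$
Summing over $v\notin U$ shows that the product of the two expected mean squared norms is at least $n/8$. One of them is at least $\sqrt{n/8}$, and fixing a suitable $\sigma$ proves (b). ∎

The last argument also explains the use of means in Theorem 2. Take a uniformly random order and a matrix whose only nonzero column $v$ consists of random signs. Let $U$ be the tokens that precede $v$, so that $\mathbb E|U|=(n-1)/2$. The same inequality then forces some embedding to have expected squared norm $\Omega(\sqrt n)$.
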